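\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Stage Adaptive Randomized Pivoting Can Stagnate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-stage adaptive randomized pivoting (MSARP), due to Grigori and Xue, adds $k_i$ columns to a column subset at stage $i$. With exact singular vectors as input, its expected squared Frobenius error after $t$ stages is at most $\Pi_t=\prod_{i\le t}(1+k_i)$ times that of the truncated SVD. We ask for which singular values it converges at all. Assume that $\log\Pi_{i+1}\sim\log\Pi_i$, as holds for constant or doubling stage sizes. For every large $t$ we construct a matrix with prescribed singular values on which, with probability as close to one as desired, the error exceeds a positive constant independent of $t$. This stagnation occurs for every algebraic decay rate and, for each constant stage size, for sufficiently slow geometric decay. When $k_i\to\infty$ we determine the exact threshold. If the squared singular value reached at stage $i$ is $\Pi_i^{-\nu+o(1)}$, then MSARP can stagnate for $\nu<1$, and its worst-case error is $\Pi_t^{1-\nu+o(1)}$ for $\nu>1$. With one column per stage, stagnation occurs for small $\nu>0$ but not for $\nu$ close to $1$. We also show that the factor $\Pi_t$ is best possible in expectation for all stage sizes.
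\end{abstract}

\section{Introduction}
A large matrix can often be approximated well from a few of its own columns. For $A\in\R^{m\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the column subset selection problem (CSSP) asks for an index set $S$ of size $d$ with small error
\[
\err(S)=\|A-A(:,S)A(:,S)^\dagger A\|_F^2 .
\]
The benchmark is the error $\sum_{j>d}\sigma_j^2$ of the truncated SVD.

Volume sampling comes within a factor $d+1$ of this benchmark in expectation, and no method has a smaller worst-case factor \cite{DRVW}. The same guarantee holds for the projection determinantal point process (DPP) of the leading right singular vectors \cite{BBC}, which is the distribution sampled by adaptive randomized pivoting (ARP) \cite{CK,EppARP}. These methods need $d$ in advance. Grigori and Xue \cite{GX} removed this requirement with multi-stage ARP (MSARP), which draws $k_i$ further columns at stage $i$ from a DPP conditioned on the earlier choices. Write
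\[
d_t=k_1+\dots+k_t,\qquad \Pi_t=(1+k_1)\cdots(1+k_t).
\]
With exact singular vectors as input, their guarantee is
\begin{equation}\label{eq:product}
\E\,\err(S_t)\le\Pi_t\sum_{j>d_t}\sigma_j^2 .
\end{equation}
For constant stage sizes and algebraically decaying singular values, the right-hand side diverges. Yet in the experiments of \cite{GX}, MSARP is about as accurate as ARP. One may therefore hope that \eqref{eq:product} reflects only rare events or extreme spectral gaps, and that MSARP converges whenever the singular values decay at a reasonable rate. This is what happens for randomly pivoted Cholesky, which has an exponential worst-case factor \cite{CS} and good convergence guarantees nonetheless \cite{EppRPC,DG}.

We show that MSARP has no such guarantee. Throughout, the algorithm receives exact singular vectors. We call a schedule $(k_i)_{i\ge1}$ \emph{regular} if $\log\Pi_{i+1}/\log\Pi_i\to1$. Bounded, polynomially growing and geometrically growing stage sizes are all regular. Our results are the following.
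\begin{itemize}
\item For every regular schedule and every spectrum $\sigma_j=j^{-p}$, MSARP can \emph{stagnate}. For each large $t$ there is a matrix with these singular values on which, with probability $0.99$, the error exceeds a positive constant independent of $t$, although more than $90\%$ of the columns have been selected. For each constant stage size, the same holds for $\sigma_j=q^j$ with $q<1$ close enough to $1$.
\item For regular schedules with $k_i\to\infty$, the bound \eqref{eq:product} gives the exact convergence threshold. If $\sigma_{d_i}^2=\Pi_i^{-\nu+o(1)}$, then MSARP can stagnate for $\nu<1$. For $\nu>1$ its worst-case error is $\Pi_t^{1-\nu+o(1)}$, both in expectation and with probability tending to one.
\item For every schedule, the factor $\Pi_t$ in \eqref{eq:product} cannot be reduced. For $k_i=1$, however, MSARP converges on some spectra for which \eqref{eq:product} diverges.
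\end{itemize}
The stagnation comes from a single column that MSARP almost never selects, although its leverage score approaches one like a negative power of $\Pi_i$. The examples depend on the schedule and on $t$, but not on the random choices of the algorithm. They are large and adversarial, so they do not contradict the experiments of \cite{GX}.

Section~\ref{sec:perspective} describes MSARP through the columns it leaves out and discusses related algorithms. Section~\ref{sec:lower} presents the lower bounds and the threshold. Section~\ref{sec:unit} treats one column per stage. The main construction is in the Appendix.

\section{A Complementary Perspective}\label{sec:perspective}
We begin with the distribution of MSARP and the origin of the product bound. We then pass to the unselected indices, which evolve by a simple basis exchange. All our examples are built in this second language.

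\subsection{MSARP and the product bound}
Let $V\in\R^{n\times d_t}$ have orthonormal columns, and put $V_i=V(:,1:d_i)$ and $d_0=0$.

\begin{definition}[MSARP \cite{GX}]
MSARP applied to $V$ produces sets $\emptyset=S_0\subset S_1\subset\dots\subset S_t$. Given the past, $S_i$ has distribution
\begin{equation}\label{eq:msarp}
\Pp(S_i=U)\propto\det V_i(U,:)^2,\qquad U\supset S_{i-1},\quad |U|=d_i .
\end{equation}
MSARP applied to $A$ means that $V$ consists of $d_t$ leading right singular vectors $v_1,\dots,v_{d_t}$ of $A$.
\end{definition}

The distribution depends only on the ranges of the $V_i$. These are determined by $A$ if the singular values are distinct. If there are ties, our examples include the choice of $V$.

Let $Q\in\R^{n\times k_i}$ be an orthonormal basis of the vectors in $\operatorname{range}(V_i)$ that vanish on $S_{i-1}$. Then \eqref{eq:msarp} says that $T=S_i\setminus S_{i-1}$ follows $\mathrm{DPP}(QQ^\top)$, that is, $\Pp(T)=\det Q(T,:)^2$ \cite[Section 3.2]{GX}. For $z\in\R^n$, define the interpolation residuals $r_0(z)=z$ and $r_i(z)=z-V_iV_i(S_i,:)^{-1}z(S_i)$. Uniqueness of the interpolant gives
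\begin{equation}\label{eq:recursion}
r_i=r_{i-1}-Q\,Q(T,:)^{-1}r_{i-1}(T).
\end{equation}
The ARP bound \cite[Theorem 2.4]{CK} states that $\E\|x-QQ(T,:)^{-1}x(T)\|_2^2\le(1+k_i)\|x-QQ^\top x\|_2^2$ for fixed $Q$ and $x$. Hence $\E\|r_t(z)\|_2^2\le\Pi_t\|z\|_2^2$, and \eqref{eq:product} follows from
\begin{equation}\label{eq:oblique}
\err(S_t)\le\|A-A(:,S_t)V(S_t,:)^{-\top}V^\top\|_F^2=\sum_{j>d_t}\sigma_j^2\|r_t(v_j)\|_2^2 .
\end{equation}

\subsection{Connection between MSARP and basis exchange}

\begin{definition}[Stream]
A \emph{stream} with batch sizes $k_1,\dots,k_t$ is a matrix $M\in\R^{h\times(h+d_t)}$ whose first $h$ columns are linearly independent. Its $i$th batch is $I_i=\{h+d_{i-1}+1,\dots,h+d_i\}$. Its \emph{basis chain} is the Markov chain with $B_0=\{1,\dots,h\}$ and
\[
\Pp(B_i=B\mid B_{i-1})\propto\det M(:,B)^2,\qquad B\subset B_{i-1}\cup I_i,\quad|B|=h .
\]
\end{definition}

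The next lemma is a stagewise form of the standard fact that the complement of a projection DPP is a projection DPP \cite{Lyons}.

\begin{lemma}\label{lem:dual}
Let $M$ be a stream, and let $H_i$ be the space of vectors in $\ker M$ supported on $\{1,\dots,h+d_i\}$. There is a matrix $V$ with orthonormal columns and $\operatorname{range}(V_i)=H_i$ for all $i$. For MSARP applied to $V$, the sets $\{1,\dots,h+d_i\}\setminus S_i$ form the basis chain of $M$.
\end{lemma}

\begin{proof}
The matrix $M_i=M(:,1:h+d_i)$ has rank $h$. Thus the $H_i$ are nested spaces of dimensions $d_i$, and $V$ exists. The rows of $V_i$ beyond $h+d_i$ vanish, so $S_i$ does not contain their indices. The square matrix
\[
\bigl[\,V_i(1:h+d_i,:),\ \ M_i^\top(M_iM_i^\top)^{-1/2}\,\bigr]
\]
is orthogonal, so its complementary minors have equal absolute values. For $B=\{1,\dots,h+d_i\}\setminus U$ this gives
\[
\det V_i(U,:)^2=\det M(:,B)^2/\det(M_iM_i^\top).
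\]
Finally, $U\supset S_{i-1}$ is equivalent to $B\subset B_{i-1}\cup I_i$.
\end{proof}

We will use four elementary properties of the basis chain.
\begin{enumerate}
\item[(P1)] Zero columns never enter the basis, so any batch can be padded with them.
\item[(P2)] If the current basis and the batch together form a block diagonal matrix up to permutations, the determinant factors and the blocks are updated independently.
\item[(P3)] If the batch is one column with coordinate vector $c$ in the current basis, it replaces the $j$th basis column with probability $c_j^2/(1+\|c\|_2^2)$, by Cramer's rule.
\item[(P4)] If $h=1$, call the square of an entry its \emph{weight}. The chain keeps one entry, chosen from the current entry and the batch with probability proportional to weight.
\end{enumerate}
Exchange steps like (P3) are familiar from Markov chain samplers for DPPs \cite{AOR}. Here each column is offered only once, in an order that we are free to design.

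\subsection{Other algorithms}

\textbf{Randomly pivoted Cholesky.}
After $r$ steps this method is within a factor $2^r$ of the best rank-$r$ trace error in expectation \cite{CETW}. The factor is sharp already for matrices of order $r+1$; see Colbrook and Stepaniants \cite{CS}. Theorem~\ref{thm:expectation} is the counterpart for MSARP. Epperly \cite{EppRPC} shows that oversampling removes the exponential factor, and Divan and Gilles \cite{DG} obtain convergence rates from spectral decay. Corollary~\ref{cor:threshold} rules out comparable results for MSARP with a regular schedule.

\textbf{Randomized partial pivoting.}
For $k_i=1$, MSARP is Gaussian elimination on $V$ with each pivot drawn proportionally to its square. Shah and Urschel \cite{SU} showed that randomized partial pivoting shares the worst-case instability of ordinary partial pivoting. This is the closest earlier negative result that we know. Large entries in a Schur complement do not by themselves make $\err(S)$ large, since \eqref{eq:oblique} is only an upper bound. Our construction controls the orthogonal projection error, for prescribed singular values and over all stages at once.

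\textbf{Nested couplings of ARP.}
Lyons \cite{Lyons} proved that the projection DPPs of nested subspaces are stochastically ordered. Hence there exist nested random sets that have the one-shot ARP distribution at every stage. The loss studied here is therefore caused by the conditioning rule \eqref{eq:msarp}, and not by the requirement to keep earlier columns.

\section{Lower Bounds for MSARP}\label{sec:lower}
This section states the main construction, turns it into a lower bound for prescribed singular values, and derives the threshold. It ends with an example for the expected error.

\subsection{A column that is not selected}
One-shot ARP applied to $V_i$ selects the index $1$ with probability $\|V_i(1,:)\|_2^2$, its leverage score. MSARP can behave very differently.

\begin{theorem}\label{thm:hidden}
There are numbers $0<\theta_1\le\theta_2\le\dots\le1$ with $\theta_b\to1$ and the following property. Consider a regular schedule with $k_i\ge b$ for all large $i$, and let $0<\theta<\theta_b$. Then there are $c>0$ and $s_0$ such that, for all $t\ge s\ge s_0$, some $V\in\R^{n\times d_t}$ with orthonormal columns and $d_t<n\le1.1\,d_t$ satisfies
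\begin{equation}\label{eq:leverage}
\|V_i(1,:)\|_2^2\ge1-\Pi_i^{-\theta}\qquad(s\le i\le t),
\end{equation}
while MSARP applied to $V$ satisfies $\Pp(1\in S_t)\le\Pi_s^{-c}$.
\end{theorem}

The proof is deferred to the Appendix.

\subsection{Analysis}
If $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)W^\top$ is invertible and $W$ is orthogonal, the squared distance from the $j$th column of $A$ to the span of all other columns is
\begin{equation}\label{eq:distance}
\|A^{-1}(j,:)\|_2^{-2}=\Bigl(\sum_{l=1}^nW(j,l)^2\sigma_l^{-2}\Bigr)^{-1}.
\end{equation}
This converts Theorem~\ref{thm:hidden} into an error bound.

\begin{theorem}\label{thm:spectrum}
In the setting of Theorem~\ref{thm:hidden}, let $\sigma_1\ge\sigma_2\ge\cdots$ be any positive sequence. For all $t\ge s\ge s_0$ there is a square matrix $A$ of order $n$, with $d_t<n\le1.1\,d_t$ and singular values $\sigma_1,\dots,\sigma_n$, such that MSARP applied to $A$ satisfies
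\begin{equation}\label{eq:lower}
\err(S_t)\ge\Bigl(\frac1{\sigma_{d_s}^{2}}+\sum_{i=s}^t\frac1{\Pi_i^{\theta}\,\sigma_{d_{i+1}}^{2}}\Bigr)^{-1}
\end{equation}
with probability at least $1-\Pi_s^{-c}$.
\end{theorem}

\begin{proof}
Complete $V$ to an orthogonal matrix $W$ such that $e_1$ lies in the span of its first $d_t+1$ columns. Put $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)W^\top$. If $1\notin S_t$, then $\err(S_t)$ is at least \eqref{eq:distance} with $j=1$. In that sum, the indices $l\le d_s$ contribute at most $\sigma_{d_s}^{-2}$. For $s\le i\le t$, the indices $d_i<l\le d_{i+1}$ contribute at most $\Pi_i^{-\theta}\sigma_{d_{i+1}}^{-2}$, by \eqref{eq:leverage}. All remaining terms vanish.
\end{proof}

Since $\err(S)$ is the trace error of the Nystr\"om approximation of $A^\top A$, the same lower bound holds for that problem.

\begin{definition}[Stagnation]
For a given schedule, MSARP \emph{stagnates} on a positive nonincreasing sequence $(\sigma_j)$ if for every $\delta>0$ there is $a>0$ with the following property. For every large $t$, some square matrix of order $n\in(d_t,1.1\,d_t]$ with singular values $\sigma_1,\dots,\sigma_n$ has $\Pp(\err(S_t)\ge a)\ge1-\delta$.
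\end{definition}

Every schedule satisfies $\Pi_{i+1}\ge2\Pi_i$ and $\Pi_i\ge2^i$. A regular schedule also satisfies
\begin{equation}\label{eq:regular}
\max_{l\le i+1}(1+k_l)=\Pi_i^{o(1)},\qquad d_i=\Pi_i^{o(1)} .
\end{equation}

\begin{corollary}\label{cor:threshold}
Consider a regular schedule with $k_i\ge b$ for all large $i$. Let $(\sigma_j)$ be positive and nonincreasing, with $\sigma_{d_i}^2=\Pi_i^{-\nu+o(1)}$ for some $\nu\ge0$.
\begin{enumerate}
\item[(a)] If $\nu<\theta_b$, then MSARP stagnates on $(\sigma_j)$. In particular, if $k_i\to\infty$, it stagnates whenever $\nu<1$.
\item[(b)] If $\nu>1$, then $\E\,\err(S_t)\le\Pi_t^{1-\nu+o(1)}$, uniformly over $n\ge d_t$ and matrices with singular values $\sigma_1,\dots,\sigma_n$. If also $k_i\to\infty$, then for every $\eps>0$ there are such matrices, one for each $t$, with $\Pp(\err(S_t)\ge\Pi_t^{1-\nu-\eps})\to1$.
\end{enumerate}
\end{corollary}

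\begin{proof}
By regularity, the $i$th term of the sum in \eqref{eq:lower} is $\Pi_i^{\nu-\theta+o(1)}$.

For (a), take $\nu<\theta<\theta_b$ and fix $s\ge s_0$ with $\Pi_s^{-c}\le\delta$. Since $\Pi_i\ge2^i$, the sum is bounded independently of $t$. If $k_i\to\infty$, then $b$ can be taken arbitrarily large.

For (b), \eqref{eq:regular} gives
\[
\sum_{j>d_t}\sigma_j^2\le\sum_{i\ge t}k_{i+1}\sigma_{d_i}^2=\Pi_t^{-\nu+o(1)},
\]
so \eqref{eq:product} yields the upper bound. For the lower bound, assume $\eps<1$ and take $\theta=1-\eps/2$. Let $s\to\infty$ so slowly that $\Pi_s=\Pi_t^{o(1)}$. The expression in parentheses in \eqref{eq:lower} is then at most $\Pi_t^{\nu-\theta+o(1)}$.
\end{proof}

Three cases illustrate the corollary.

\paragraph{Polynomial decay.}
If $\sigma_j=j^{-p}$ with $p>0$, then $\nu=0$ by \eqref{eq:regular}, so MSARP stagnates for every regular schedule. This includes the decay law $\sigma_j=j^{-2}$ with five new columns per stage tested in \cite{GX}, for which one-shot ARP always has expected error $O(d^{-2})$. Regularity cannot simply be dropped. If $d_1=2$ and $d_{i+1}=d_i^2$, then $\Pi_t\le d_t^2$, and \eqref{eq:product} gives convergence on this spectrum.

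\paragraph{Exponential decay.}
Let $k_i=b$ and $\sigma_j=q^j$ with $0<q<1$. MSARP converges if $q^{2b}<(1+b)^{-1}$ and stagnates if $q^{2b}>(1+b)^{-\theta_b}$. The two exponents agree in the limit $b\to\infty$.

\paragraph{Doubling.}
Let $k_i=2^i$, so that $\log_2\Pi_i=i^2/2+O(i)$, and let $\sigma_j^2=j^{-p\log_2j}$ with $p>0$. Then $\nu=2p$. MSARP stagnates for $p<1/2$ and converges for $p>1/2$.

\medskip
In expectation, the exact factor can be reached for any schedule. For one stage this is classical \cite{DRVW}. Theorem 3.2 of \cite{GX} treats the oblique error of one conditional stage after a prescribed initial set.

\begin{theorem}\label{thm:expectation}
For all positive integers $k_1,\dots,k_t$ and all $\delta>0$, there is an invertible matrix $A$ of order $d_t+1$ with distinct singular values such that MSARP applied to $A$ satisfies
\[
\E\,\err(S_t)\ge(\Pi_t-\delta)\,\sigma_{d_t+1}^2 .
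\]
\end{theorem}

\begin{proof}
Let $M$ be a one-row stream whose initial entry has weight $1$ and whose $i$th batch has $k_i$ entries of weight $\eps^i$. An entry of weight $\eps^l$ is replaced at stage $i>l$ with probability $k_i\eps^{i-l}/(1+k_i\eps^{i-l})$. So, as $\eps\to0$, the replacements occur exactly at the stages in $J\subset\{1,\dots,t\}$ with probability
\[
(1+O(\eps))\,\eps^{\max J}\prod_{i\in J}k_i,\qquad\max\emptyset=0 .
\]
The final weight $\omega$ is then $\eps^{\max J}$. Hence $\E\,\omega^{-1}\to\sum_J\prod_{i\in J}k_i=\Pi_t$. Fix $\eps$ with $\E\,\omega^{-1}>\Pi_t-\delta$.

Take $V$ from Lemma~\ref{lem:dual}, and put $n=d_t+1$ and $W=[V,\ M^\top/\|M\|_2]$. Let $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)W^\top$, with $\sigma_1>\dots>\sigma_{n-1}>0$ fixed and $\sigma_n\to0$. If $j$ is the unselected index, \eqref{eq:distance} gives
\[
\err(S_t)/\sigma_n^2\to W(j,n)^{-2}=\|M\|_2^2/\omega\ge1/\omega .
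\]
There are finitely many outcomes, and their probabilities do not depend on $\sigma_n$. The claim follows.
\end{proof}

\section{MSARP with One Column per Stage}\label{sec:unit}
The example in Theorem~\ref{thm:expectation} relies on rare events. For $k_i=1$, the next result shows that the typical behavior is strictly better than the factor $2^t$ suggests. In particular, the threshold $\nu=1$ does not extend to all regular schedules.

\begin{theorem}\label{thm:unit}
There is an absolute constant $g\in[1,2)$ such that MSARP with $k_i=1$, applied to any matrix $A$, satisfies
\[
\E\sqrt{\err(S_t)}\le\sqrt2\,g^{t/2}\sum_{j>t}\sigma_j .
\]
\end{theorem}

\begin{proof}
Let $g$ be the supremum of $\E\|r_2(z)\|_2$ over orthonormal triples $u,v,z$ in any dimension, where two unit stages are applied to $[u,v]$. Clearly $g\ge1$. We first prove that $g<2$.

The first index $p$ has probability $u(p)^2$. Put $\xi=v(p)/u(p)$ and $\zeta=z(p)/u(p)$. The second index $p'$ has conditional probability $u'(p')^2$, where $u'=(v-\xi u)/\sqrt{1+\xi^2}$. The component of $r_1=z-\zeta u$ orthogonal to $u'$ is
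\[
r=z-\zeta u-\frac{\xi\zeta}{\sqrt{1+\xi^2}}\,u',\qquad\|r\|_2^2=1+\frac{\zeta^2}{1+\xi^2}.
\]
With $\chi=r(p')/(\|r\|_2\,u'(p'))$ we have $\|r_2\|_2^2=\|r\|_2^2(1+\chi^2)$. Each of $\E\xi^2$, $\E\zeta^2$ and $\E[\chi^2\mid p]$ is at most $1$. Thus
\[
\E\|r_2\|_2\le\sqrt2\,\E\|r\|_2\le\sqrt2\,\E\sqrt{1+\zeta^2}\le2 .
\]

Suppose that $\E\|r_2\|_2\to2$ along a sequence of triples. If $\E X^2\le a^2$ and $\E X\to a$, then $\E(X-a)^2\to0$. Apply this to $\|r_2\|_2$ with $a=2$, and to $\|r\|_2$ and $\sqrt{1+\zeta^2}$ with $a=\sqrt2$. It follows that $|\zeta|\to1$, $\xi\to0$ and $|\chi|\to1$ in probability. The second moments are bounded, so these limits also hold in mean.

With absolute values taken entrywise, we obtain $|u|^\top|z|=\E|\zeta|\to1$ and $|u|^\top|v|=\E|\xi|\to0$. Hence $\||u|-|z|\|_2\to0$ and $|v|^\top|z|\to0$. Moreover, $\|u'-v\|_2$ and $\|r-(z-\zeta u)\|_2$ tend to zero in probability. Therefore
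\[
\E[\,|\chi|\mid p\,]=|u'|^\top|r|/\|r\|_2
\]
tends to zero in probability. It is bounded by $1$, so $\E|\chi|\to0$. This contradicts $\E|\chi|\to1$, and so $g<2$.

Now consider a general run and condition on $S_i$. Let $u,v$ be an orthonormal basis of the vectors in $\operatorname{range}(V_{i+2})$ that vanish on $S_i$, with $u\in\operatorname{range}(V_{i+1})$. The next two stages are MSARP applied to $[u,v]$. By \eqref{eq:recursion}, $r_{i+2}$ is the corresponding residual of $r_i$, and this residual depends only on the component of $r_i$ orthogonal to $u$ and $v$. Hence $\E[\|r_{i+2}\|_2\mid S_i]\le g\|r_i\|_2$. One extra stage costs a factor of at most $\sqrt2$, so $\E\|r_t(v_j)\|_2\le\sqrt2\,g^{t/2}$. By \eqref{eq:oblique}, $\sqrt{\err(S_t)}\le\sum_{j>t}\sigma_j\|r_t(v_j)\|_2$, which completes the proof.
\end{proof}

For $k_i=1$, MSARP therefore stagnates when $\nu<\theta_1$ and converges in probability when $\nu>\log_2g$, where $0<\theta_1\le\log_2g<1$. We do not determine the threshold for any constant stage size. Our constants are not optimized, and the lower bound on $\theta_1$ given by the proof is very small. Our lower bounds also say nothing about a basis $V$ obtained from a random sketch.

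\appendix
\section{Proof of Theorem~\ref{thm:hidden}}
We first build one-row streams, called ladders, that usually end on an entry of small weight. A ladder can fail by keeping a heavy entry, which lighter entries are then unlikely to displace. The key step is to connect many ladders so that their gains multiply, while a failed ladder loses only its own gain. The resulting stream represents a fixed vector with small coefficients at the start and with very large coefficients at the end. We finally use a sequence of such streams to keep one column in the basis.

\begin{definition}[Ladder]
Let $0<\eta\le\eps\le1/24$. An \emph{$(\eps,\eta)$-ladder with gain $G$} is a one-row stream with initial weight $1$ such that all batches together have weight at most $G^\eps$, and the final weight exceeds $1/G$ with probability at most $G^{-\eta}$.
\end{definition}

\begin{lemma}\label{lem:ladder}
Let $0<\eps\le1/24$.
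\begin{enumerate}
\item[(a)] Fix $L\ge1$. If $P=\prod_{i=1}^L(1+b_i)$ is large enough in terms of $\eps$ and $L$, there is an $(\eps,\eps/(4L))$-ladder with batch sizes $b_1,\dots,b_L$ and gain at least $P^{1-\eps}$.
\item[(b)] For every large integer $J$ there is an $(\eps,\eps)$-ladder with $J^2$ batches of size one and gain $2^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $K=P^{\eps/(2L)}$. If $b_i<2K$, set $\lambda_i=1$ and fill batch $i$ with zeros. Otherwise set $\lambda_i=b_i/K\ge2$ and give each entry of the batch weight $1/(\lambda_1\cdots\lambda_i)$. Let $G=\lambda_1\cdots\lambda_L$. Since $\lambda_i\le1+b_i\le3K\lambda_i$, we have $P/(3K)^L\le G\le P$.

A nonzero batch has total weight $K/(\lambda_1\cdots\lambda_{i-1})$, so all batches together weigh at most $2K$. If the current weight is $1/(\lambda_1\cdots\lambda_{i-1})$, such a batch fails to replace the current entry with probability $1/(1+K)$. Hence the final weight is $1/G$ except with probability at most $L/K$. For large $P$ we have $G\ge P^{1-\eps}$, $2K\le G^\eps$ and $L/K\le G^{-\eps/(4L)}$.

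(b) For $l=1,\dots,J$ in turn, offer $J$ single entries of weight $2^{-l}$. The total weight is at most $J$. An entry of weight $2^{1-l}$ survives these $J$ offers with probability $(2/3)^J$. So the final weight is $2^{-J}$ except with probability at most $J(2/3)^J$. For large $J$ we have $J\le2^{\eps J}$ and $J(2/3)^J\le2^{-\eps J}$.
\end{proof}

\begin{lemma}\label{lem:cascade}
Consider $R\ge1$ many $(\eps,\eta)$-ladders whose gains satisfy $G_j^{\eps\eta}\ge2^{10}$, and put $G=G_1\cdots G_R$. List their batch sizes in order, inserting a batch of size one after each ladder. There are a stream $M$ with $R+1$ rows and these batch sizes, and a vector $y$, such that the initial basis $B_0$ and the final basis $B$ satisfy
\[
\|M(:,B_0)^{-1}y\|_2\le1,\qquad
\Pp\bigl(\|M(:,B)^{-1}y\|_2^2<G^{1-12\eps}\bigr)\le G^{-\eps\eta}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the stream.}
Every column has the form
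\[
a(x,w)=\sqrt w\,(1,x,\dots,x^R)^\top ,
\]
with \emph{node} $x$ and \emph{weight} $w$. Put $G_{R+1}=G$. For $1\le j\le R$, let $\beta_j=(G_jG_{j+1})^{-2\eps}$, and let $\kappa_j$ be the largest power of two with $\kappa_j^2\le G_j^{1-2\eps}$. Since $G_j^\eps\ge2^{10}$,
\begin{equation}\label{eq:kappa}
\kappa_j^2\ge G_j^{1-3\eps}>1,\qquad4\kappa_j^2\le G_j .
\end{equation}
Starting from $x_1=w_1=1$, define
\begin{equation}\label{eq:nodes}
x_j'=\kappa_jx_j,\qquad x_{j+1}=2x_j',\qquad w_{j+1}=\frac{w_j}{\beta_j}\Bigl(\frac{x_j}{x_{j+1}}\Bigr)^{2j}.
\end{equation}
The initial columns are $a(x_l,w_l)$ for $1\le l\le R+1$. The batches come in $R$ rounds. Round $j$ consists of the batches of the $j$th ladder, with each entry of weight $\omega$ replaced by $a(x_j,\omega w_j)$, followed by the single column $a(x_j',w_j\kappa_j^{-2j})$.

Thus a batch of round $j$ has one node $z\in\{x_j,x_j'\}$ and total weight $\omega w_j(x_j/z)^{2j}$. Here $\omega$ is the weight of the ladder batch, and $\omega=1$ for the last batch. The values of $\omega$ in round $j$ sum to at most $2G_j^\eps$. Batches with $\omega=0$ can be ignored.

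\emph{Step 2: transition probabilities.}
A basis has $R+1$ distinct nodes. By the Vandermonde formula, its squared determinant is the product of its weights and its squared node differences.

If $z$ is already a node of the basis, the set of nodes does not change, and the column at $z$ is updated as in (P4). Otherwise let $X$ consist of $z$ and the current nodes, and let $w(x)$ be the total weight at $x\in X$. Exactly one of these $R+2$ nodes is removed, and $x$ is removed with probability proportional to
\[
D(x)=\Bigl(w(x)\prod_{x'\in X\setminus\{x\}}(x-x')^2\Bigr)^{-1}.
\]
All nodes are powers of two, and $\prod_{i\ge1}(1-2^{-i})\ge1/4$. So in any set of distinct nodes,
\begin{equation}\label{eq:max}
2^{-8}\le\prod_{x'\ne x}\frac{(x-x')^2}{\max(x,x')^2}\le1 .
\end{equation}
Let $N(x)$ count the nodes of $X$ that are at most $x$. The logarithm of $x^{-1}\prod_{x'\in X}\max(x,x')$ has derivative $(N(x)-1)/x$ away from the nodes. Hence, for $u<v$ in $X$,
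\begin{equation}\label{eq:ratio}
\Pp(v\text{ is removed})\le\frac{D(v)}{D(u)}\le2^8\,\frac{w(u)}{w(v)}\exp\Bigl(-2\int_u^v\frac{N(x)-1}{x}\,dx\Bigr).
\end{equation}

Call the removal of $x_l$ during a round $j<l$ a \emph{leak}. In round $j$, the nodes of $X$ above $z$ are among $x_{j+1},\dots,x_{R+1}$, and they still carry their initial weights. If $x\ge z$ and $x_r\le x<x_{r+1}$, then at most $R+1-r$ nodes exceed $x$, so $N(x)-1\ge r$. Apply \eqref{eq:ratio} with $u=z$ and $v=x_l$, and use \eqref{eq:nodes}. Whatever the past,
\begin{equation}\label{eq:leak}
\Pp(\text{this batch leaks }x_l)\le2^8\omega\,\frac{w_j}{w_l}\prod_{r=j}^{l-1}\Bigl(\frac{x_r}{x_{r+1}}\Bigr)^{2r}
=2^8\omega\,\beta_j\cdots\beta_{l-1}\le2^8\omega\,(G_j\cdots G_l)^{-2\eps}.
\end{equation}

Say that round $j$ \emph{fails} if $x_j$ is a node of the basis when the round starts, and $x_j'$ is the node removed at its last batch. If $x_j$ is present at the start, its weight is $w_j$, and it evolves exactly as in the $j$th ladder. Before the last batch its weight is therefore at most $w_j/G_j$, except with probability at most $G_j^{-\eta}$. Suppose that this weight bound holds. At the last batch we have $N(x)-1\ge j-1$ on $[x_j,x_j')$, so \eqref{eq:ratio} bounds the probability of removing $x_j'$ by
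\[
2^8\,\frac{w_j/G_j}{w_j\kappa_j^{-2j}}\,\kappa_j^{-2(j-1)}=\frac{2^8\kappa_j^2}{G_j}\le G_j^{-\eps}.
\]
Given the earlier rounds, round $j$ thus fails with probability at most $2G_j^{-\eta}$.

\emph{Step 3: the product of the nodes.}
Charge a factor $G_j\cdots G_l$ for a leak of $x_l$ in round $j$, and a factor $G_j$ if round $j$ fails. Let $Z$ be the product of all charges. Let $Y$ be the product of the squared nodes of the final basis, divided by the same product for the initial basis. We claim that
\begin{equation}\label{eq:Y}
Y\ge\kappa_1^2\cdots\kappa_R^2/Z .
\end{equation}
Give a batch with node $z$ in round $j$ the nominal factor $(z/x_j)^2$. The nominal factors multiply to $\kappa_1^2\cdots\kappa_R^2$. If $z$ is already present, then $z=x_j$, and the actual and nominal factors both equal $1$. Otherwise the actual factor is $(z/x)^2$, where $x$ is the removed node. There are three cases.
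\begin{itemize}
\item If $x\le x_j$, the actual factor is at least the nominal one.
\item If $x=x_l$ with $l>j$, it falls short by a factor $(x_l/x_j)^2\le G_j\cdots G_{l-1}$, by \eqref{eq:kappa}. The charge for the leak covers this and leaves its factor $G_l$ unused.
\item If $x=x_j'$, it falls short by $\kappa_j^2\le G_j$. Either round $j$ fails and is charged $G_j$, or $x_j$ leaked in an earlier round and that leak left a factor $G_j$ unused.
\end{itemize}
This proves \eqref{eq:Y}.

\emph{Step 4: the charges are small.}
By \eqref{eq:leak} and $\eta\le\eps$, each batch of round $j$ satisfies
\[
\sum_{l>j}\Pp(\text{it leaks }x_l)\,(G_j\cdots G_l)^\eta\le2^8\omega\,G_j^{-\eps}\sum_{i\ge1}2^{-10i}\le\tfrac12\,\omega\,G_j^{-\eps},
\]
conditionally on the past. Let $Z_j$ be the product of the charges in round $j$, and condition on the earlier rounds. If $x_j$ is absent at the start, the round cannot fail, and
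\[
\E Z_j^\eta\le\prod_{\text{batches}}\bigl(1+\tfrac12\omega G_j^{-\eps}\bigr)\le e .
\]
If $x_j$ is present, only the last batch can incur a charge, and
\[
\E Z_j^\eta\le1+\tfrac12+2G_j^{-\eta}G_j^\eta<4 .
\]
Hence $\E Z^\eta\le4^R\le G^{\eps\eta}$. By Markov's inequality, $Z<G^{2\eps}$ with probability at least $1-G^{-\eps\eta}$. On this event, \eqref{eq:kappa} and \eqref{eq:Y} give $Y\ge G^{1-5\eps}$. Also $x_{R+1}$ is never removed, since its removal would be charged at least $G_{R+1}=G$.

\emph{Step 5: the vector $y$.}
Let $y=2^{-9/2}(1,0,\dots,0)^\top$. By Lagrange interpolation at $0$, the squared coordinate of $y$ on a basis column $a(x,w)$ is
\[
\frac{2^{-9}}{w}\prod_{x'\ne x}\Bigl(\frac{x'}{x'-x}\Bigr)^2,
\]
where $x'$ runs over the other nodes of the basis. From \eqref{eq:nodes},
\[
\frac1{w_l}\prod_{r<l}\Bigl(\frac{x_r}{x_l}\Bigr)^2=\frac1{w_l}\prod_{r<l}\Bigl(\frac{x_r}{x_{r+1}}\Bigr)^{2r}=\beta_1\cdots\beta_{l-1}.
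\]
In the initial basis, \eqref{eq:max} therefore bounds the $l$th squared coordinate by $\frac12\beta_1\cdots\beta_{l-1}\le2^{-l}$. These bounds sum to at most $1$.

In the final basis, on the event of Step 4, all other nodes lie in $(0,x_{R+1})$. The squared coordinate at $x_{R+1}$ is thus at least
\[
\frac{2^{-9}}{w_{R+1}}\prod_{x'\ne x_{R+1}}\Bigl(\frac{x'}{x_{R+1}}\Bigr)^2=2^{-9}\,Y\beta_1\cdots\beta_R\ge G^{-\eps}\,G^{1-5\eps}\,G^{-6\eps}=G^{1-12\eps}.\qedhere
\]
\end{proof}

We next fit this construction to prescribed batch sizes.

\begin{lemma}\label{lem:amplifier}
For every $\alpha\in(0,1)$ there are an integer $\bar b\ge1$ and numbers $c_1,\zeta>0$ with the following property. Let $b_1,\dots,b_T\ge\bar b$ be integers, put $P=\prod_i(1+b_i)$, and assume that $1+b_i\le P^\zeta$ for all $i$. Then there are a stream $M$ with these batch sizes and at most $T/12$ rows, and a vector $y$, such that
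\[
\|M(:,B_0)^{-1}y\|_2\le1,\qquad\Pp\bigl(\|M(:,B_T)^{-1}y\|_2^2<P^\alpha\bigr)\le P^{-c_1}.
\]
For some absolute constant $\alpha=\alpha_0>0$ one can take $\bar b=1$.
\end{lemma}

\begin{proof}
Let $\eps\le1/24$ and an integer $L\ge1/\eps$ be chosen below, and put $\zeta=\eps/(2L)$. The stages in some residue class modulo $L+1$ contribute at most $P^\eps$ to the product $P$. Mark these stages. For each marked stage $i>L$, call the $L$ stages just before it a \emph{block}.

At most $2L$ stages are neither marked nor in a block, and they contribute at most $P^\eps$. The contributions $P_1,\dots,P_R$ of the blocks therefore satisfy $P_1\cdots P_R\ge P^{1-2\eps}$. In particular $R\ge1$. Also $R\le T/25$, so $R+1\le T/12$. We place one ladder in each block and apply Lemma~\ref{lem:cascade}, using the following marked stage for the batch of size one. Unused positions are filled with zero columns.

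For a given $\alpha$, choose $\eps$ with $1-15\eps\ge\alpha$, and put $L=\lceil1/\eps\rceil$ and $\eta=\eps/(4L)$. If $\bar b$ is large enough, Lemma~\ref{lem:ladder}(a) gives gains $G_j\ge P_j^{1-\eps}$ with $G_j^{\eps\eta}\ge2^{10}$. Then $G\ge P^{1-3\eps}$ and $G^{1-12\eps}\ge P^\alpha$. We can take $c_1=\eps\eta/2$.

For $\bar b=1$, put $\eps=1/24$ and $\eta=\eps/4$. By Lemma~\ref{lem:ladder}(a) with a single batch, there is $b^*$ such that every batch of size $b_i\ge b^*$ carries an $(\eps,\eta)$-ladder with gain at least $(1+b_i)^{1/2}$. Enlarge $b^*$ so that $(1+b^*)^{\eps\eta/2}\ge2^{10}$. Choose $J\ge5$ as in Lemma~\ref{lem:ladder}(b) with $2^J\ge1+b^*$, and put $L=J^2$.

In each block, use the largest batch if its size is at least $b^*$, and use the ladder of Lemma~\ref{lem:ladder}(b) otherwise. In both cases $G_j^{\eps\eta}\ge2^{10}$ and $G_j\ge P_j^{1/(2L)}$. Thus $G\ge P^{1/(3L)}$. Since $1-12\eps=1/2$, we can take $\alpha_0=1/(6L)$ and $c_1=\eps\eta/(3L)$.
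\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Fix $\alpha$ and $\bar b$ as in Lemma~\ref{lem:amplifier}, and an integer $m\ge1$. Put $\mu=m/(m+1)$ and $\gamma=(m+1)^{1/m}$. We prove the conclusion of the theorem whenever
\begin{equation}\label{eq:parameters}
0<\theta<\alpha\mu^2/\gamma,\qquad b\ge\max\{m\bar b,\ m^{m+1}\}.
\end{equation}
Let $\theta_b$ be the supremum of $\alpha\mu^2/\gamma$ over the choices admissible for $b$. The choice $m=1$, $\alpha=\alpha_0$ gives $\theta_1\ge\alpha_0/8$. Letting $m\to\infty$ and $\alpha\to1$ gives $\theta_b\to1$.

\emph{The component streams.}
Let $\tau_l$ be the first stage with $\log\Pi_{\tau_l}\ge\gamma^l$. By regularity, both $\log\Pi_{\tau_l}$ and $\log\Pi_{\tau_l-1}$ equal $(1+o(1))\gamma^l$. In particular, $\tau_l$ is strictly increasing for large $l$. Put $b_i=\lfloor k_i/m\rfloor$. For large $i$, \eqref{eq:parameters} gives $b_i\ge\bar b$ and $1+b_i\ge(1+k_i)/m\ge(1+k_i)^\mu$. Since $1-\gamma^{-m}=\mu$,
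\begin{equation}\label{eq:Pl}
P_l:=\prod_{\tau_{l-m}<i<\tau_l}(1+b_i)\ge\exp\bigl((\mu^2-o(1))\gamma^l\bigr).
\end{equation}
By \eqref{eq:regular}, each factor of $P_l$ is $P_l^{o(1)}$. So for large $l$, Lemma~\ref{lem:amplifier} gives a stream $M^{(l)}$ for the stages $\tau_{l-m}<i<\tau_l$, together with a vector $y_l$.

\emph{The combined stream.}
Let $l_0$ and $l_1$ be the largest indices with $\tau_{l_0}\le s$ and $\tau_{l_1}\le t$. Taking $s_0$ large makes $l_0$ as large as we need. We define $M$ with one special first row and a separate block of rows for each $l\in[l_0,l_1]$. Its first column is $e_1$, followed by the initial columns of all the $M^{(l)}$, each in its own block. The batches of $M^{(l)}$ arrive at their assigned stages, in the same block. At stage $\tau_l$ we add the \emph{connecting column}
\[
\rho_le_1+y_l,\qquad\rho_l^2=2\exp(\theta\gamma^{l+1}),
\]
where $y_l$ is placed in block $l$.

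Each stage lies in at most $m$ of the intervals $(\tau_{l-m},\tau_l]$. So stage $i$ receives at most $mb_i\le k_i$ columns, and we pad it with zero columns. The numbers of stages of the $M^{(l)}$ sum to at most $d_t$. Hence $M$ has $h\le1+d_t/12$ rows, and $n=d_t+h\le1.1\,d_t$ once $d_t\ge60$. Let $V$ and $H_i$ be given by Lemma~\ref{lem:dual}.

\emph{The leverage score.}
Let $s\le i\le t$, and choose $l\in[l_0,l_1]$ with $\tau_l\le i<\tau_{l+1}$. The first column of $M$ equals $\rho_l^{-1}$ times the difference of the $l$th connecting column and $y_l$. In turn, $y_l$ is a combination of initial columns with a coefficient vector of norm at most $1$. This linear dependence is a vector $f\in H_i$ with
\[
\|f-e_1\|_2^2\le2/\rho_l^2=\exp(-\theta\gamma^{l+1})\le\Pi_i^{-\theta},
\]
where now $e_1\in\R^n$. The squared distance from $e_1$ to $H_i$ is $1-\|V_i(1,:)\|_2^2$, so \eqref{eq:leverage} follows.

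\emph{The selection probability.}
By Lemma~\ref{lem:dual}, $1\in S_t$ exactly when the first column leaves the basis at some stage. By (P2), block $l$ follows the basis chain of $M^{(l)}$ through stage $\tau_l-1$. The block formed by the first row and the blocks connected so far receives only connecting columns. Hence the first column can leave only at one of the stages $\tau_l$.

Suppose that it is still in the basis just before stage $\tau_l$, and let $c^{(l)}$ be the coordinate vector of $y_l$ in the final basis of $M^{(l)}$. The connecting column has coordinate $\rho_l$ on the first column, coordinates $c^{(l)}$ on block $l$, and zero elsewhere. By (P2) and (P3), it replaces the first column with probability at most $\rho_l^2/\|c^{(l)}\|_2^2$. Lemma~\ref{lem:amplifier} now gives
\[
\Pp(1\in S_t)\le\sum_{l\ge l_0}\bigl(P_l^{-c_1}+\rho_l^2P_l^{-\alpha}\bigr).
\]
By \eqref{eq:Pl} and $\theta\gamma<\alpha\mu^2$, there is $c_2>0$ such that the $l$th term is at most $\exp(-c_2\gamma^l)$ for all large $l$. Finally, $s<\tau_{l_0+1}$ implies $\gamma^{l_0}>\gamma^{-1}\log\Pi_s$. For large $s_0$, the sum is therefore at most $\Pi_s^{-c}$ with $c=c_2/(2\gamma)$.
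\end{proof}

\end{document}
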